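# Expected Shortfall Regression on Overlapping Windows: A Logarithmic Threshold Beyond Which Random Splits Can Prefer the Kernel Estimator to the True Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional risk forecasts are often built from sliding windows of one return series, then tuned and tested by leave-one-out or by a random split of the dates. We study this practice for the double kernel estimator of value at risk and expected shortfall, with a deterministic quadratic semi-metric and $n$ windows. The data follow a GARCH(1,1) model, with or without leverage, whose innovations have a regular density and all moments. Suppose first that the semi-metric has rank $o(\log n)$, the window length is at most $n^{1/4}$, and the bandwidths are fixed or shrink slowly. Then split forecasts agree asymptotically with real-time forecasts at most dates and cannot outscore the true model in the limit. Suppose instead that the effective rank is much larger than $\log n$ and the bandwidth is below the typical distance between remote windows. Then the estimator collapses to a weighted historical simulation over adjacent dates. For nearly integrated models, we compute the leading term of its excess score for a class of Fissler–Ziegel scores. This term is positive in real time, but it can be negative under a split, so that the backtest ranks the estimator above the true conditional risk. For the quantile score and training fraction $\tau$, a negative leading term is attainable if and only if an explicit correlation exceeds $1/(2\sqrt\tau)$.

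**Keywords:** functional data; expected shortfall regression; kernel method; overlapping windows; cross-validation; backtesting; GARCH

**MSC:** 62G08; 62R10; 62M10; 91G70

## 1. Introduction

The expected shortfall (ES) has no consistent scoring function of its own, but the pair formed by the value at risk (VaR) and the ES has one [1]. Risk models can therefore be compared by their average scores [2]. Such comparisons rest on one principle: in the long run, no forecast scores better than the true conditional VaR and ES.

Functional kernel methods [3] were brought to ES estimation by Ferraty and Quintela-del-Río [4]. Ait-Hennani et al. [5] proved almost complete convergence of the double kernel estimator for quasi-associated curves with a fixed law. In their application, the covariate is the window of the last $R$ daily returns, the bandwidths are cross-validated, and the method is compared with GARCH on random 70/30 splits of the dates. They report that long smoothed windows perform especially well. Their theory does not cover growing, overlapping windows. This raises two questions: what does the estimator compute in that design, and can its evaluation be trusted?

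For autoregressions of fixed order, ordinary cross-validation is justified under conditions whose main ingredient is that the errors are martingale differences (Burman and Nolan [6]; Bergmeir et al. [7]). It fails when time is the regressor and the errors are correlated (Hart [8]). Theiler [9] observed that the neighbours of a delay vector may be merely its neighbours in time, and Nagel [10] found a related effect in return prediction with random features. Recently, Nakul et al. [11] exhibited a failure of leave-one-out for a nearest-neighbour classifier on sliding sums. Li [12] illustrated numerically the spurious skill of a nearest-neighbour rule on smoothed returns.

We show that the principle above can fail in a correctly specified model with independent innovations, and we locate the transition. For block-smoothed windows it occurs at $R\asymp\log n$. Below this order, the split forecasts cannot beat the truth in the limit. Above it, in sufficiently persistent Gaussian models at the 5% level, the same estimator beats the true VaR and ES by a fixed margin while losing to them in real time. This happens under leave-one-out for the ordinary GARCH(1,1) model, and under the 70/30 split for a model with leverage. To our knowledge, neither the threshold nor this reversal has been proved before.

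The proof has two main parts. The first is an exponential lower-tail bound for quadratic forms of a Markov-driven series that needs only $2+\delta$ moments. It quantifies the concentration of distances in high dimension [13]. The idea that lower tails need few moments comes from the independent case [14]. The second part is an expansion of the score under Nelson's scaling [15]. Two of its three terms, and the optimality of exponential weights, have counterparts in the work of Foster and Nelson [16] on rolling variance estimators. The third contains a covariance effect in the spirit of Efron [17], which survives even though the test response is not among the training responses.

Section 2 describes the estimator and the backtests. Section 3 contains the main results, and Section 4 applies them to concrete semi-metrics. Section 5 concludes. The auxiliary results are proved in Appendix A.

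## 2. Methodology

### 2.1. The Sliding-Window Framework

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary series of losses. We observe $(X_t,Z_t)$ for $1\le t\le n$, where
$$X_t=(Z_{t-R},\dots,Z_{t-1}),\qquad R=R_n.$$
Windows are compared by
$$d(x,x')^2=(x-x')^\top Q(x-x'),$$
where $Q=Q_n$ is deterministic and positive semidefinite, with $\operatorname{tr}Q=1$. We write $m$ for its rank and $r=1/\|Q\|$ for its effective rank, where $\|\cdot\|$ is the operator norm. If the curves are smoothed by an orthogonal projection $P$ of rank $m$, then $Q=P/m$ and $r=m$. The *lag profile* of the semi-metric is
$$D_n(L)=\mathbb E\,d(X_0,X_L)^2.$$

### 2.2. Estimator and Backtests

Fix $p\in(0,1)$. For a distribution function $G$ with finite mean, put
$$\Gamma_G(v)=v+\frac1p\int(y-v)_+\,dG(y).$$
Its VaR is $v(G)=\inf\{y:G(y)\ge1-p\}$, and its ES is $e(G)=\Gamma_G(v(G))=\min\Gamma_G$. Write $\theta(G)=(v(G),e(G))$.

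Given a set $\mathcal I_t$ of training dates, the double kernel forecast for date $t$ is $\widehat\theta_t=\theta(\widehat F_t)$, where
$$\widehat F_t(y)=\frac{\sum_{s\in\mathcal I_t}K(d(X_s,X_t)/h)\,H((y-Z_s)/b)}{\sum_{s\in\mathcal I_t}K(d(X_s,X_t)/h)}.\tag{1}$$
We set $\widehat\theta_t=0$ if the denominator vanishes. We consider three protocols, each with a set $\mathcal T\subset\{1,\dots,n\}$ of test dates.

* **Random split with training fraction $\tau\in(0,1)$.** Let $\delta_t$ be i.i.d. Bernoulli($\tau$), independent of the losses. Take $\mathcal I_t=\{1\le s\le n:s\ne t,\ \delta_s=1\}$ and $\mathcal T=\{t:\delta_t=0\}$.
* **Leave-one-out, denoted by $\tau=1$.** Take $\delta_t\equiv1$, the same definition of $\mathcal I_t$, and $\mathcal T=\{1,\dots,n\}$.
* **Real time.** Take $\mathcal I_t=\{1,\dots,t-1\}$ and $\mathcal T=\{1,\dots,n\}$.

Forecasts are evaluated by a score from the Fissler–Ziegel family,
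$$S(v,e,y)=\varphi'(e)\Big\{v+\frac{(y-v)_+}{p}-e\Big\}+\varphi(e),$$
with $\varphi$ increasing and concave. Lower scores are better. The choice $\varphi(e)=e$ gives the *quantile score*, which is equivalent to the check loss used for bandwidth selection in [5].

Let $\theta_t$ be the true VaR and ES of $Z_t$ given its whole past. Our object of study is
$$\Delta_n=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\big\{S(\widehat\theta_t,Z_t)-S(\theta_t,Z_t)\big\}.$$
We write $\Delta_n^\tau$ for the first two protocols and $\Delta_n^{\rm rt}$ for the third.

## 3. Main Results

The letters $c,C$ denote positive constants that may change from line to line. We use the following hypotheses.

**(H1)** $Z_t=z(\xi_t)$, where $(\xi_t)$ is a stationary, irreducible, aperiodic and geometrically ergodic Markov chain on a Polish space. Moreover, $\mathbb EZ_0=0$ and $\mathbb E|Z_0|^{2+\delta}<\infty$ for some $\delta>0$.

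**(H2)** $Z_t=\sigma_t\varepsilon_t$ is the stationary solution of
$$\sigma_{t+1}^2=\omega+\beta\sigma_t^2+\alpha g(Z_t),\qquad \omega=\vartheta\alpha^2,\qquad\beta=1-\alpha-\omega>0,$$
with $\alpha,\vartheta>0$. Here $g(z)=c_+z_+^2+c_-z_-^2$, with $c_\pm\ge0$ and $\mathbb Eg(\varepsilon_0)=1$. The $\varepsilon_t$ are i.i.d., with mean 0, variance 1 and all moments finite. Their distribution function $F$ has a positive Lipschitz density $f$ with $|y|f(y)$ bounded, and $q:=v(F)>0$.

**(H3)** $K$ is Lipschitz on $[0,\infty)$, positive on $[0,1)$ and zero elsewhere. $H$ is a $C^2$ distribution function with finite variance, whose density is even, positive and nonincreasing on $[0,\infty)$.

**(H4)** $\varphi\in C^2(\mathbb R)$, with $0<\varphi'\le C$ and $-C\le\varphi''\le0$.

**Comments on the hypotheses.** Hypothesis (H2) describes the GARCH(1,1) model and its leverage version [18], normalised to unit variance. It implies (H1), by Lemma A3 below. With $\mu=e(F)$, the true forecast is $\theta_t=\sigma_t(q,\mu)$. The window determines $\sigma_t^2$ up to an error of mean $\beta^R$, so long windows contain essentially all the relevant information. Letting $\alpha\to0$ with $\vartheta$ fixed is Nelson's nearly integrated scaling. Hypothesis (H3) allows the quadratic kernel used in [5]. Unlike [5], we take $H'$ positive everywhere, so that the estimated quantile is unique.

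We begin with low dimension.

**Theorem 1.** *Assume (H2)–(H4), with a fixed model. Suppose that $R\le n^{1/4}$ and $m\log(2/h_n)=o(\log n)$ for some $h_n\in(0,1]$. Let $\mathcal B_n$ be a deterministic set of at most $\sqrt n$ pairs $(h,b)\in[h_n,\infty)\times[1/n,1]$. Then, for every $\tau\in(0,1]$ and $\eta>0$,*
$$\mathbb P\Big(\min_{(h,b)\in\mathcal B_n}\Delta_n^\tau<-\eta\Big)\to0.$$
*Moreover, outside a set of $o_P(n)$ dates, the split and real-time forecasts differ by $o_P(1)$, uniformly over the dates and over $\mathcal B_n$.*

For high dimension, fix $h$ and $b$. We say that the estimator *collapses to the lag weights $(k_L)$ with range $\ell$* if $k_L=0$ for $L=0$ and for $|L|>\ell$, and
$$\begin{gathered}\mathbb P\big(d(X_s,X_t)\le h\text{ for some }1\le s,t\le n\text{ with }|s-t|>\ell\big)\to0,\\ K(d(X_0,X_L)/h)\to k_L\ \text{ in probability},\qquad 0<|L|\le\ell.\end{gathered}\tag{2}$$
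The weight of $Z_s$ in (1) then depends, in the limit, only on $s-t$ and on the training set. The shapes of the curves play no role, and the method is a weighted historical simulation. By stationarity, $k_L=k_{-L}$.

**Theorem 2.** *Assume (H1), (H3) and $r/\log n\to\infty$. Suppose that, for some $\ell$,*
$$D_n(L)\to D(L)\quad(|L|\le\ell),\qquad\liminf_n\inf_{|L|>\ell}D_n(L)>h^2.$$
*Then the estimator collapses to the weights $k_L=K(\sqrt{D(L)}/h)$, $0<|L|\le\ell$.*

Under (H2) the losses are uncorrelated, so
$$D_n(L)=2-2\sum_jQ_{j,j+L}.\tag{3}$$
The condition on remote lags therefore holds whenever $h^2<2$ and $|Q_{ij}|\le a_{|i-j|}/R$ for a fixed sequence $a_L\to0$.

To state the score expansion, define the centred functions
$$\psi_1(z)=\frac{1_{\{z>q\}}-p}{qf(q)},\qquad\psi_2(z)=\frac{q+(z-q)_+/p}{\mu}-1,\qquad\chi(z)=\frac{g(z)-1}2.$$
The first two are the relative influence functions of VaR and ES. The third gives the first-order effect of a shock on log-volatility. For $a=1,2$, put
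$$V_a=\mathbb E\psi_a(\varepsilon_0)^2,\qquad V_0=\mathbb E\chi(\varepsilon_0)^2,\qquad\gamma_a=\mathbb E[\psi_a(\varepsilon_0)\chi(\varepsilon_0)].$$
Finally, let $\bar A_a=\mathbb EA_a(\sigma_0)$, where
$$A_1(\sigma)=\sigma\varphi'(\sigma\mu)q^2f(q)/p,\qquad A_2(\sigma)=-\sigma^2\mu^2\varphi''(\sigma\mu).$$
By Lemma A3, $c\le\bar A_1\le C$ and $0\le\bar A_2\le C$ for all small $\alpha$.

**Theorem 3.** *Assume (H2)–(H4), with $p,f,g,\vartheta,K,H,\varphi$ and $\tau$ fixed. For each small $\alpha$, take $b=\alpha^{1/3}$, and suppose that the estimator collapses, as $n\to\infty$, to weights $k^\alpha$ with range $O(1/\alpha)$. Suppose also that $k^\alpha_{\lfloor x/\alpha\rfloor}\to k(x)$ almost everywhere as $\alpha\to0$, with $\int k>0$. Put*
$$w=\frac{k}{\int k},\qquad I=\int_{\mathbb R}w^2,\qquad J=\int_{\mathbb R}\Big(\int_{|x|}^\infty w\Big)^2dx.$$
*Then for every $\eta>0$ there is $\alpha_0>0$ such that, for each fixed $\alpha<\alpha_0$, with probability tending to one as $n\to\infty$,*
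$$\Big|\frac{\Delta_n^\tau}{\alpha}-\frac12\sum_{a=1}^2\bar A_a\Big\{\frac{V_aI}\tau+V_0J-\gamma_a\Big\}\Big|\le\eta,\tag{4}$$
$$\Big|\frac{\Delta_n^{\rm rt}}{\alpha}-\frac12\sum_{a=1}^2\bar A_a\big\{2V_aI+2V_0J-\gamma_a\big\}\Big|\le\eta.\tag{5}$$

The first term in braces is the sampling error, and the second comes from the movement of the volatility. Leave-one-out halves both and leaves $\gamma_a$ unchanged. This is why the sign can change.

The theorems follow from three lemmas, proved in Appendix A.

**Lemma 1.** *Under the assumptions of Theorem 1, there are deterministic sets $\mathcal X_n$ with $\mathbb P(X_0\in\mathcal X_n)\to1$, and deterministic maps $\bar\theta_{n,h,b}:\mathcal X_n\to\mathbb R^2$ bounded by $Cn^{0.01}$, with the following property. Under each protocol, with probability tending to one,*
$$|\widehat\theta_t-\bar\theta_{n,h,b}(X_t)|\le Cn^{-0.08}$$
*for all $(h,b)\in\mathcal B_n$ and all $t$ such that $X_t\in\mathcal X_n$ and $|\mathcal I_t|\ge n^{0.99}$.*

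**Lemma 2.** *Assume (H1) and let $\eta>0$. There are $c,C$ such that*
$$\mathbb P\big(Z^\top MZ\le\mathbb EZ^\top MZ-\eta\big)\le C\exp(-cr)$$
*for every $r\ge1$ and every positive semidefinite matrix $M$, indexed by a finite subset of $\mathbb Z$, with $\operatorname{tr}M\le1$ and $\|M\|\le1/r$.*

**Lemma 3.** *Assume (H2)–(H4), let $b=\alpha^{1/3}$, and fix $C_0$. Consider deterministic probability weights $(w_j)$ with $w_0=0$, $w_j\le C_0\alpha$, and $w_j=0$ for $|j|>C_0/\alpha$. Put*
$$W_j=\sum_{i>j}w_i\quad(j>0),\qquad W_j=-\sum_{i\le j}w_i\quad(j<0),$$
*and $\widetilde\theta=\theta\big(\sum_jw_jH((\cdot-Z_j)/b)\big)$. Then, uniformly over these weights as $\alpha\to0$,*
$$\mathbb E\big[S(\widetilde\theta,Z_0)-S(\theta_0,Z_0)\big]=\frac12\sum_{a=1}^2\bar A_a\Big\{V_a\sum_jw_j^2+\alpha^2V_0\sum_{j\ne0}W_j^2-\alpha\gamma_a\Big\}+o(\alpha).$$

**Proof of Theorem 1.** The second assertion follows from Lemma 1, because $\bar\theta=\bar\theta_{n,h,b}$ does not depend on the protocol.

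For the first, note that $|\mathcal T|\ge cn$ and $\min_t|\mathcal I_t|\ge cn$ with probability tending to one. Since $v+(y-v)_+/p\ge y$, concavity gives $S(v,e,y)\ge\varphi(y)$. Every summand of $\Delta_n^\tau$ is thus at least $\varphi(Z_t)-S(\theta_t,Z_t)$, an integrable variable whose law does not depend on $n$. Hence the dates with $X_t\notin\mathcal X_n$ contribute at least $-o_P(1)$.

At the other dates, Lemma 1 and (H4) allow us to replace $\widehat\theta_t$ by $\bar\theta(X_t)$. The error in the score is at most $Cn^{-0.08}(n^{0.01}+|Z_t|)$, whose average tends to zero. It remains to consider
$$1_{\{X_t\in\mathcal X_n\}}\big\{S(\bar\theta(X_t),Z_t)-S(\theta_t,Z_t)\big\}.$$
Given the past, this variable has nonnegative mean, because $\theta_t$ minimises the conditional expected score. Its conditional variance is at most $C\sigma_t^2$, because $S$ is uniformly Lipschitz in $y$. After conditional centring, its sum over $\mathcal T$ therefore has variance $O(n)$. Chebyshev's inequality and a union bound over $\mathcal B_n$ finish the proof. □

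**Proof of Theorem 2.** We have $d(X_s,X_t)^2=Z^\top MZ$, with $\operatorname{tr}M\le4$ and $\|M\|\le4/r$. Applying Lemma 2 to $M/4$ bounds the probability in (2) by $Cn^2\exp(-cr)$, which tends to zero.

For fixed $L$, the same lemma gives $\mathbb E(D_n(L)-d(X_0,X_L)^2)_+\to0$. The variable in parentheses has mean zero, so it tends to zero in $L^1$. Continuity of $K$ gives the second part of (2). □

**Proof of Theorem 3.** Fix $\alpha$ and consider one of the first two protocols. Let $\widetilde\theta_t$ be the forecast of Lemma 3, shifted to date $t$, with weights proportional to $\delta_{t+j}k_j^\alpha$. Set it to zero on the event $N_t$ that all these weights vanish.

Since $H$ is strictly increasing, the VaR and ES of the mixture are continuous in the weights. By (2), $(\widehat\theta_t-\widetilde\theta_t)1_{N_t^c}\to0$ in probability, uniformly for $\ell<t\le n-\ell$. Outside the exceptional event in (2), both scores are bounded, at every date, by
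$$C\Big(1+\max_{|j|\le\ell}|Z_{t+j}|\Big).$$
This bound is integrable, with mean $O(\ell)$. Also, $\delta_t$ is independent of $(\widetilde\theta_t,\theta_t,Z_t)$. Uniform integrability and the ergodic theorem give
$$\big|\Delta_n^\tau-\mathbb E[S(\widetilde\theta_0,Z_0)-S(\theta_0,Z_0)]\big|\le C\ell\,\mathbb P(N_0)+o_P(1).$$

Now let $\alpha\to0$. By Hoeffding's inequality, $\sum_j\delta_jk_j^\alpha\ge c/\alpha$ except with probability $O(\exp(-c/\alpha))$. The exceptional event, which contains $N_0$, contributes $o(\alpha)$. On its complement, Lemma 3 applies conditionally on $(\delta_j)$. By Chebyshev's inequality and bounded convergence,
$$\alpha^{-1}\sum_jw_j^2\to I/\tau,\qquad\alpha\sum_{j\ne0}W_j^2\to J$$
in probability, and both quantities are bounded on that complement. This proves (4).

In real time the weights are proportional to $k_j^\alpha1_{\{j<0\}}$. The two limits become $2I$ and $2J$, which proves (5). □

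## 4. Application to Smoothed Returns and Price Curves

Throughout this section we assume (H2). An inequality such as $\Delta_n\le-c\alpha$ is said to hold *eventually* if there is $c>0$ such that, for each sufficiently small fixed $\alpha$, its probability tends to one as $n\to\infty$.

### 4.1. Two Semi-Metrics

**Block smoothing.** Let $R=mB$, and project the window on the functions that are constant on each of $m$ blocks of $B$ days. These are splines of degree zero. Here $r=m$, and (3) gives
$$D_n(L)=2\min(|L|/B,1).$$
Take $h=1$ and $B=\lceil2u/\alpha\rceil$, with $u>0$. If $R/\log n\to\infty$, Theorems 2 and 3 apply, with $k(x)=K(\sqrt{|x|/u})$. For the quadratic kernel $K(t)=\frac32(1-t^2)_+$, the weights are triangular, and
$$I=\frac2{3u},\qquad J=\frac u{10}.\tag{6}$$

**Centred price curves.** Compare cumulative losses up to a vertical shift, using the unnormalised semi-metric
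$$d(x,x')^2=\min_{y\in\mathbb R}\frac1R\sum_{j=1}^R\Big(\sum_{i\le j}(x_i-x_i')-y\Big)^2.$$
Fix $h$, let $B=\lfloor2h^2\rfloor+1$, and suppose that $R/\log n\to\infty$. We have
$$d(x,x')^2\ge\frac1{4R}\sum_{j=1}^{R-B}\Big(\sum_{j<i\le j+B}(x_i-x_i')\Big)^2.$$
At $(X_0,X_L)$, the right side is a quadratic form with trace at most $B$ and norm at most $B^2/R$. For $|L|\ge B$, its mean is $(1-B/R)B/2$, whose limit exceeds $h^2$. Lemma 2 gives the first part of (2).

For fixed $L$, $d(X_0,X_L)^2$ is the empirical variance of $R$ moving sums of length $|L|$. It tends to $|L|$ by the ergodic theorem. Thus the estimator collapses, and $h^2=u/\alpha$ gives the same function $k$ as block smoothing.

### 4.2. The Exact Criterion for a Reversal

Let $\varrho=\gamma_1/\sqrt{V_0V_1}$. This is the correlation between the VaR exceedance $1_{\{\varepsilon_0>q\}}$ and the volatility shock $g(\varepsilon_0)$.

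**Corollary 1.** *Every family of estimators covered by Theorem 3 satisfies $\Delta_n^{\rm rt}\ge c\alpha$ eventually. For the quantile score, the following also hold.*

1. *If $\varrho\le1/(2\sqrt\tau)$, every such family satisfies $\Delta_n^\tau\ge c\alpha$ eventually.*
2. *If $\varrho>1/(2\sqrt\tau)$, there are a kernel $K$ and a value of $u$ for which block smoothing, with $R/\log n\to\infty$, satisfies $\Delta_n^\tau\le-c\alpha$ eventually.*

**Proof.** Since $w$ is an even probability density, the Cauchy–Schwarz inequality gives
$$\sqrt{IJ}\ge\int_{\mathbb R}w(x)\Big(\int_{|x|}^\infty w\Big)dx=\frac14.$$
Equality would force $w$ to be a Laplace density. As $w$ has compact support, the inequality is strict.

Each expression in braces in (5) is therefore greater than $\sqrt{V_aV_0}-\gamma_a\ge0$. For the quantile score, $\bar A_2=0$, and
$$\frac{V_1I}\tau+V_0J-\gamma_1\ge\sqrt{V_0V_1}\big(2\sqrt{IJ/\tau}-\varrho\big).\tag{7}$$
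This proves the first two assertions.

For block smoothing, $I$ is proportional to $1/u$ and $J$ to $u$, so a suitable $u$ gives equality in (7). With $K(t)=(\exp(-Nt^2)-\exp(-N))_+$, we have $\sqrt{IJ}\to1/4$ as $N\to\infty$. A large fixed $N$ proves the last assertion. □

### 4.3. Gaussian Models

**Corollary 2.** *Let the innovations be standard Gaussian and $p=0.05$. Consider either*

* *the GARCH model $g(z)=z^2$, with leave-one-out, or*
* *the leverage model $g(z)=2z_+^2$, with leave-one-out or the 70/30 split.*

*Use block smoothing with $B=\lceil10/\alpha\rceil$, the quadratic kernel, any $H$ as in (H3), $h=1$ and $b=\alpha^{1/3}$. Fix any score satisfying (H4).*

1. *If $R=o(\log n)$, then $\Delta_n^\tau\ge-o_P(1)$ for each fixed $\alpha$.*
2. *If $R/\log n\to\infty$, then $\Delta_n^\tau\le-c\alpha$ and $\Delta_n^{\rm rt}\ge c\alpha$ eventually.*

*The second assertion also holds for centred price curves with $h^2=5/\alpha$.*

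**Proof.** The first assertion follows from Theorem 1. For the second, we have $q\approx1.64485$ and $f(q)=p\mu\approx0.103136$. Gaussian integration gives
$$V_1=\frac{p(1-p)}{q^2f(q)^2}\approx1.651,\qquad V_2=\frac{(1+q^2)p-qf(q)-(f(q)-qp)^2}{f(q)^2}\approx1.429.$$
For $g(z)=z^2$, it gives $V_0=\gamma_1=\gamma_2=1/2$. For $g(z)=2z_+^2$, it gives
$$V_0=\frac54,\qquad\gamma_1=1+\frac p{2qf(q)}\approx1.147,\qquad\gamma_2=\frac32-\frac{qp}{2f(q)}\approx1.101.$$
By (6) with $u=5$, we have $I=2/15$ and $J=1/2$. Table 1 lists the resulting values, and their signs prove the claim. □

**Table 1.** The expressions in braces in (4) and (5), rounded to two decimals.

| Model | Protocol | $a=1$ (VaR) | $a=2$ (ES) |
|---|---|---|---|
| GARCH | Real time | 0.44 | 0.38 |
| GARCH | 70/30 split | 0.06 | 0.02 |
| GARCH | Leave-one-out | −0.03 | −0.06 |
| Leverage | Real time | 0.54 | 0.53 |
| Leverage | 70/30 split | −0.21 | −0.20 |
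| Leverage | Leave-one-out | −0.30 | −0.29 |

Bandwidth selection cannot remove the effect. In the second regime, minimise the leave-one-out quantile score over any finite grid containing the bandwidths of Corollary 2. The selected pair scores at least as well as that pair, so it also beats the truth by $c\alpha$. The quantile score is $1/p$-Lipschitz in $v$. Hence the selected leave-one-out VaR forecasts $\widehat v_t$ eventually satisfy
$$\frac1n\sum_{t=1}^n|\widehat v_t-\sigma_tq|\ge cp\alpha.$$
They are inconsistent, and yet they appear better than the true model.

## 5. Conclusions

For block-smoothed overlapping windows, the double kernel estimator changes its nature when the dimension passes the order $\log n$. Beyond that order, at bandwidths that exclude remote windows, it averages the losses of adjacent dates. Under a random split, half of the weight goes to later dates, whose volatility has already responded to the loss being forecast. Theorem 3 measures this effect, and Corollary 1 identifies when it outweighs the estimation error. Correct specification and independent innovations do not protect against it.

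The results are asymptotic and concern comparisons by scores. They do not determine how much of the empirical advantage reported in [5], for $R\le90$ and other criteria, is due to this mechanism. Calibration tests, data-dependent semi-metrics and the critical regime $m\asymp\log n$ are not treated here.

## Appendix A

We use two published concentration inequalities.

**Lemma A1** (Dedecker and Gouëzel [19])**.** *For a chain as in (H1), there is $c>0$ with the following property. If a measurable function $U$ of finitely many states changes by at most $L_i$ when $\xi_i$ alone is changed, then*
$$\mathbb P(|U-\mathbb EU|>u)\le2\exp\Big(-cu^2\Big/\sum_iL_i^2\Big).$$

**Lemma A2** (Talagrand [20]; see Meckes [21] for this vector form)**.** *Consider finitely many independent Euclidean random vectors, each supported in a set of diameter at most $D$. If $U$ is a convex $L$-Lipschitz function of their concatenation, then*
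$$\mathbb P(|U-\operatorname{med}U|>u)\le4\exp\big(-u^2/(4D^2L^2)\big).$$

Under (H1), the absolute regularity coefficients $\beta_\xi(j)$ decay exponentially [22]. We also use Davydov's inequality [23]. If $U$ and $U'$ have absolute regularity coefficient at most $\epsilon$, and $1/s+1/s'<1$, then
$$|\operatorname{Cov}(U,U')|\le C\epsilon^{1-1/s-1/s'}\|U\|_s\|U'\|_{s'}.$$
Below, $\zeta$ is an independent variable with distribution function $H$, and $\chi_j=\chi(\varepsilon_j)$.

**Lemma A3.** *Hypothesis (H2) implies (H1). Moreover, $\mathbb E\sigma_0^2=1$ and $\sigma_0^2\ge\omega/(1-\beta)$. As $\alpha\to0$, the variable $\sigma_0^2$ is bounded in $L^{1+\delta}$ for some $\delta>0$, and $\sigma_0^{-2}$ is bounded in $L^k$ for every finite $k$.*

**Proof.** Put $Y_j=\beta+\alpha g(\varepsilon_j)$. Then
$$\sigma_0^2=\omega\sum_{k\ge0}Y_{-1}\cdots Y_{-k}.$$
Since $\mathbb EY_0=1-\omega$ and $Y_0\ge\beta$, the mean and the lower bound follow.

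For $x\ge-1$ and $0<\delta\le1$, we have $(1+x)^{1+\delta}\le1+(1+\delta)x+\delta x^2$. Consequently,
$$\mathbb EY_0^{1+\delta}\le1-\omega+4\delta\alpha^2V_0\le1-\omega/2$$
if also $\delta\le\vartheta/(8V_0)$. Minkowski's inequality then gives $\|\sigma_0^2\|_{1+\delta}\le4$.

The chain $(\sigma_t^2)$ on $[\omega/(1-\beta),\infty)$ satisfies the drift identity $\mathbb E[\sigma_1^2\mid\sigma_0]=\omega+(1-\omega)\sigma_0^2$. From all states at most $N$, its transition law has a density component uniformly bounded below on $[N+1,N+2]$. Every sublevel set is therefore small, and Harris' theorem [24] gives irreducibility, aperiodicity and geometric ergodicity. These properties pass to $\xi_t=(\sigma_t^2,\varepsilon_t)$, because $\sigma_{t+1}^2$ is a function of $\xi_t$ and $\varepsilon_{t+1}$ is independent of the past. This proves (H1).

Finally, let $U=\sigma_0^{-2}$, so that $\omega U\le2\alpha$ for small $\alpha$. We have $\sigma_1^{-2}=U/(1+x)$, where $x=\omega(U-1)+2\alpha\chi_0\ge-1/2$. Stationarity and the inequality $(1+x)^{-k}\le1-kx+C_kx^2$ give
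$$(k-C_k'\alpha)\,\omega\,\mathbb EU^{k+1}\le(k\omega+C_k'\alpha^2)\,\mathbb EU^k.$$
Since $\omega=\vartheta\alpha^2$, Hölder's inequality bounds $\|U\|_{k+1}$ for small $\alpha$. □

**Proof of Lemma 1.** Put $\epsilon=0.01$ and
$$\mathcal X_n=\big\{x:\ |Q^{1/2}x|\le n,\ \ \mathbb P(d(X_0,x)\le h_n/2)\ge n^{-\epsilon}\big\}.$$
For fixed $N$, the ball of radius $N$ in the range of $Q$ can be partitioned into at most $(1+8N/h_n)^m=n^{o(1)}$ cells of diameter at most $h_n/2$. Since $\mathbb E|Q^{1/2}X_0|^2=1$,
$$\mathbb P(X_0\notin\mathcal X_n)\le N^{-2}+n^{-\epsilon+o(1)}.$$
As $N$ is arbitrary, this probability tends to zero.

For $x\in\mathcal X_n$, define $\bar\theta_{n,h,b}(x)=\theta(\bar F^x)$, where
$$\bar F^x(y)=\frac{\mathbb E[K(d(X_0,x)/h)H((y-Z_0)/b)]}{\mathbb EK(d(X_0,x)/h)}.$$
The denominator is at least $cn^{-\epsilon}$. Thus $\bar F^x$ is the law of $\sigma\varepsilon+b\zeta$, where the three variables are independent, $\varepsilon\sim F$, $\sigma\ge\sqrt\omega$ and $\mathbb E\sigma^2\le Cn^\epsilon$. This gives the bound on $\bar\theta_{n,h,b}$.

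Condition on the training sets and consider
$$\frac1n\sum_{s\in\mathcal I_t}K(d(X_s,x)/h)H((y-Z_s)/b),$$
together with the same sum without the factor $H$. Each of the $n+R$ states changes these sums by at most $C(R+1)/n$. By Lemma A1, a deviation of $n^{-1/5}$ from the mean has probability at most $2\exp(-cn^{1/10})$.

The sums and their means are $Cn$-Lipschitz in $(Q^{1/2}x,y)$. An $n^{-2}$-net of the region $|Q^{1/2}x|\le n$, $|y|\le n$ has $\exp(O(m\log n))$ points. Take a union bound over this net, over $t$ and over $\mathcal B_n$. With probability tending to one, at all the dates in the statement,
$$\sup_{|y|\le n}|\widehat F_t(y)-\bar F^{X_t}(y)|\le Cn^{2\epsilon-1/5},\tag{A1}$$
and the denominator in (1) is at least $cn^{1-2\epsilon}$.

Since $n^{-1}\sum_sZ_s^2\to1$, both laws in (A1) have second moment at most $Cn^{2\epsilon}$ with probability tending to one. Splitting the integral at $|y|=n^{1/10}$ gives
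$$|e(\widehat F_t)-e(\bar F^{X_t})|\le\frac1p\int|\widehat F_t-\bar F^{X_t}|\le Cn^{2\epsilon-1/10}.$$

For the quantile, put $p_0=\min(p,1-p)/2$, and suppose that $p_0\le\bar F^x(y)\le1-p_0$. With $U=(y-b\zeta)/\sigma$, we have $\bar F^x(y)=\mathbb EF(U)$, and the density at $y$ is $\mathbb E[f(U)/\sigma]$. Choose $u_0$ with $\mathbb P(|\varepsilon|>u_0)\le p_0/2$.

If $y\ge0$, then $\mathbb P(U\le u_0)\ge p_0/2$ and $U\ge-|\zeta|/\sqrt\omega$. The case $y<0$ is symmetric. In both cases, the event $\{|U|\le C,\ \sigma\le Cn^{\epsilon/2}\}$ has probability at least $p_0/4$ for a large enough $C$. The density at $y$ is thus at least $cn^{-\epsilon/2}$. By (A1), the two quantiles differ by at most $Cn^{5\epsilon/2-1/5}$. □

**Proof of Lemma 2.** Write $Z^\top MZ=|AZ|^2$, where $AZ=\sum_ta_tZ_t$, $\sum_t|a_t|^2\le1$ and $\|A\|^2\le1/r$. The covariances of $Z$ are summable, so $\mathbb E|AZ|^2\le C_*$ for a constant $C_*$ depending only on the series. Fix $\epsilon>0$.

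*Step 1: conditioning on a sparse skeleton.* For integers $N\ge2$ and $0\le o<N$, let
$$\mathcal G=\sigma(\xi_{o+kN}:k\in\mathbb Z),\qquad\bar Z_t=\mathbb E[Z_t\mid\mathcal G].$$
Write $t=o+kN+j$ with $0\le j<N$, and put $j_*=\min(j,N-j)$. By the Markov property, $\bar Z_t$ depends only on $\xi_{o+kN}$ and $\xi_{o+(k+1)N}$. Comparison with the product of the three marginals shows that the absolute regularity coefficient between this pair and $\xi_t$ is at most $3\beta_\xi(j_*)$. Davydov's inequality and duality give
$$\|\bar Z_t\|_{2+\delta/2}\le C\exp(-cj_*).$$

For fixed $j$, a second application shows that the absolute autocovariances of $(\bar Z_{o+kN+j})_k$ sum to at most $C\exp(-2cj_*)$, uniformly in $N$. By the triangle and Cauchy–Schwarz inequalities,
$$\mathbb E|A\bar Z|^2\le C\sum_{j=0}^{N-1}\exp(-cj_*)\sum_k|a_{o+kN+j}|^2.$$
The average of the right side over $o$ is at most $C/N$. We can therefore choose $N$ independently of $M$, and then $o$, so that $\mathbb E|A\bar Z|^2\le\epsilon^2$.

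*Step 2: revealing the large blocks.* Given $\mathcal G$, the blocks $\mathbf Z_k=(Z_{o+kN+j})_{0\le j<N}$ are independent. Let $\mathcal H$ be generated by $\mathcal G$ and the variables $\mathbf Z_k1_{\{|\mathbf Z_k|>\kappa\}}$. Given $\mathcal H$, the blocks remain independent, and each is supported in a set of diameter at most $2\kappa$.

The matrix $\Sigma_k=\operatorname{Cov}(\mathbf Z_k\mid\mathcal H)$ has norm at most $\kappa^2$. It equals $1_{\{|\mathbf Z_k|\le\kappa\}}$ times a function of the two adjacent skeleton states. As $\kappa\to\infty$, it converges almost surely to $\operatorname{Cov}(\mathbf Z_k\mid\mathcal G)$. Also, $\mathbb E\Sigma_k\preceq\mathbb E\operatorname{Cov}(\mathbf Z_k\mid\mathcal G)$. By Fatou's lemma and stationarity, we can choose $\kappa$, independently of $M$ and $k$, so that these two expectations differ by at most $\epsilon^2$ in norm.

Let $M_k$ be the corresponding diagonal blocks of $M$, extended by zeros, and put $\Theta=\sum_k\operatorname{tr}(M_k\Sigma_k)$. Then
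$$\mathbb E[|AZ|^2\mid\mathcal H]\ge\Theta,\qquad\mathbb E\Theta\ge\mathbb E|A(Z-\bar Z)|^2-\epsilon^2\ge\mathbb E|AZ|^2-2\epsilon^2.$$

*Step 3: concentration.* The $k$th term of $\Theta$ lies in $[0,\kappa^2\operatorname{tr}M_k]$ and involves $N+1$ states. Each state enters at most two terms. Moreover, $\sum_k(\operatorname{tr}M_k)^2\le N/r$. Lemma A1 gives $\Theta\ge\mathbb E\Theta-\epsilon^2$ except with probability $2\exp(-cr)$.

Now apply Lemma A2 to $|AZ|$, conditionally on $\mathcal H$. Integrating its tail bound shows that the conditional median is at least $\sqrt\Theta-8\kappa/\sqrt r$. Thus $|AZ|\ge\sqrt\Theta-\epsilon$ except with probability $C\exp(-cr)$.

Outside these two events, $|AZ|\ge(\mathbb E|AZ|^2)^{1/2}-3\epsilon$, and hence
$$|AZ|^2\ge\mathbb E|AZ|^2-6\epsilon\sqrt{C_*}.$$
Choosing $\epsilon$ small proves the lemma. □

**Proof of Lemma 3.** It suffices to argue along an arbitrary sequence of admissible weights with $\alpha\to0$. Put $\ell=\lceil C_0/\alpha\rceil$ and $\pi_\pm=\sum_{\pm j>0}w_j$.

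We write $O_L(x)$ for a variable whose $L^k$ norm is $O(x)$ for every finite $k$. By Lemma A3, $\sigma_0^{-1}=O_L(1)$ and $\sigma_0$ is tight in $(0,\infty)$. By Hölder's inequality,
$$\text{variables of the form }(1+\sigma_0^2)\,O_L(1)\text{ are uniformly integrable.}\tag{A2}$$

The forecast depends on $\varepsilon_0$ only through $\sigma_1$. For $\lambda\in[0,1]$, replace $\sigma_1^2$ by
$$\omega+(1-\omega+2\alpha\lambda\chi_0)\sigma_0^2,$$
and continue the recursion with the same innovations. Let $\widetilde\theta(\lambda)=(\widetilde v,\widetilde e)$ be the resulting forecast. Then $\widetilde\theta(1)=\widetilde\theta$, while $(\widetilde\theta(0),\sigma_0)$ is independent of $\varepsilon_0$. We suppress $\lambda$ in the notation. All the estimates below hold with constants independent of $\lambda$.

*Step 1: the volatility path.* Let $\rho_j=\log(\sigma_j/\sigma_0)$ and $\rho^*=\max_{|j|\le\ell}|\rho_j|$. The lower bound on $\sigma_j^2$ in Lemma A3 persists along the modified path. Hence
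$$\beta\le\sigma_{j+1}^2/\sigma_j^2\le1+\alpha+\alpha g(\varepsilon_j).$$
Multiplying $O(1/\alpha)$ independent bounds gives $\exp(\rho^*)=O_L(1)$. In particular, $\max_{|j|\le\ell}\sigma_j^{-1}=O_L(1)$.

Expanding the logarithm gives $\rho_{j+1}-\rho_j=\alpha\chi_j+O_L(\alpha^2)$, with $\lambda\chi_0$ in place of $\chi_0$. The inequalities of Doob and Burkholder, and an exchange of sums, yield
$$\rho^*=O_L(\sqrt\alpha),\qquad\sum_jw_j\rho_j=\alpha\sum_{j\ne0}W_j\chi_j+O_L(\alpha).\tag{A3}$$

We have $\partial_\lambda\rho_j=0$ for $j\le0$. For $1\le j\le\ell$,
$$\partial_\lambda\rho_j=\alpha\chi_0\frac{\sigma_0^2}{\sigma_1^2}\prod_{i=2}^j\Big(1-\frac\omega{\sigma_i^2}\Big).$$
Therefore
$$|\partial_\lambda\rho_j|\le2\alpha|\chi_0|,\qquad\max_{1\le j\le\ell}|\partial_\lambda\rho_j-\alpha\chi_0|=O_L(\alpha^2).\tag{A4}$$

*Step 2: the empirical distributions.* Let $b'=b/\sigma_0$, and define
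$$G_\pm(y)=\sum_{\pm j>0}w_j1_{\{\varepsilon_j\exp(\rho_j)\le y\}},\qquad\widetilde G_\pm(y)=\mathbb E_\zeta G_\pm(y-b'\zeta).$$
Put $G=G_++G_-$ and $\widetilde G=\widetilde G_++\widetilde G_-$, so that $\widetilde\theta(\lambda)=\sigma_0\theta(\widetilde G)$.

Symmetrisation, ordering of the sample, and the inequalities of Doob and Khintchine give
$$\sup_y\Big|\sum_{\pm j>0}w_j\big(1_{\{\varepsilon_j\le y\}}-F(y)\big)\Big|=O_L(\sqrt\alpha).\tag{A5}$$
Also, $|F(y\exp(\rho))-F(y)|\le C|\rho|$. Bracketing with $\pm\rho^*$ shows that $\|G_\pm-\pi_\pm F\|_\infty=O_L(\sqrt\alpha)$. Since $\mathbb E\zeta=0$, $f$ is Lipschitz and $\int|H''|<\infty$, it follows that
$$\begin{gathered}\|\widetilde G-F\|_\infty=O_L(\sqrt\alpha),\\ \|\widetilde G_\pm'-\pi_\pm f\|_\infty\le C\big(\|G_\pm-\pi_\pm F\|_\infty/b'+b'\big)=o_P(1).\end{gathered}\tag{A6}$$

When $\|\widetilde G-F\|_\infty$ is below a small constant, $|\widetilde v/\sigma_0-q|\le C\|\widetilde G-F\|_\infty$. In all cases, $|\widetilde v|/\sigma_0\le C\int|y|\,d\widetilde G=O_L(1)$. These two bounds imply
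$$\widetilde v/\sigma_0-q=O_L(\sqrt\alpha).\tag{A7}$$

*Step 3: linearisation.* Put
$$\Lambda_a=\sum_{j\ne0}\{w_j\psi_a(\varepsilon_j)+\alpha W_j\chi_j\}=O_L(\sqrt\alpha).$$
We claim that
$$\frac{\widetilde v}{\sigma_0q}-1=\Lambda_1+o_P(\sqrt\alpha),\qquad\frac{\widetilde e}{\sigma_0\mu}-1=\Lambda_2+O_L(\alpha^{2/3}).\tag{A8}$$

For the quantile we follow Ghosh's method [25]. Fix $u\in\mathbb R$, and put
$$y_u=\sigma_{-\ell}\,q\exp(u\sqrt\alpha),\qquad\eta_j=H((y_u-Z_j)/b)-1_{\{\varepsilon_j\le q\}}.$$
For $|j|\le\ell$, both $y_u$ and $\sigma_j$ are determined by the innovations before date $j$. Given these innovations, $\eta_j$ has mean
$$\mathbb E_\zeta F\Big(\frac{y_u-b\zeta}{\sigma_j}\Big)-F(q)=qf(q)(u\sqrt\alpha+\rho_{-\ell}-\rho_j)+O_L(\alpha^{2/3}).$$
Moreover, $\mathbb E\eta_j^2\le C\,\mathbb E(|y_u/\sigma_j-q|+b/\sigma_j)\to0$, uniformly in $j$. The martingale part of $\sum_jw_j\eta_j$ is thus $o_P(\sqrt\alpha)$. With (A3), we get
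$$\widetilde G(y_u/\sigma_0)-(1-p)=qf(q)(u\sqrt\alpha+\rho_{-\ell}-\Lambda_1)+o_P(\sqrt\alpha).$$
The left side increases with $u$, and $(\Lambda_1-\rho_{-\ell})/\sqrt\alpha$ is tight. Applying this identity on arbitrarily fine finite grids of $u$ proves the first part of (A8).

For the shortfall, convexity of $\Gamma_{\widetilde G}$, together with (A6) and (A7), gives $\widetilde e/\sigma_0=\Gamma_{\widetilde G}(q)+O_L(\alpha)$. Next,
$$|\Gamma_{\widetilde G}(q)-\Gamma_G(q)|=\frac1p\Big|\mathbb E_\zeta\int_{q-b'\zeta}^q(1-G)\Big|\le C\big(b'\|G-F\|_\infty+b'^2\big)=O_L(\alpha^{2/3}).$$
By (A3) and (A5), the innovations between $q\exp(-\rho^*)$ and $q\exp(\rho^*)$ have total weight $O_L(\sqrt\alpha)$. Use a Lipschitz bound for these innovations and a Taylor expansion for the others. This gives
$$\Gamma_G(q)=q+\frac1p\sum_jw_j\big\{(\varepsilon_j-q)_++\rho_j\varepsilon_j1_{\{\varepsilon_j>q\}}\big\}+O_L(\alpha).$$
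Finally,
$$\sum_jw_j\rho_j\big(\varepsilon_j1_{\{\varepsilon_j>q\}}-p\mu\big)=O_L(\alpha).$$
To see this, write $\rho_j=(\rho_j-\rho_{-\ell})+\rho_{-\ell}$. The first part is predictable, so Burkholder's inequality applies. The second produces a product of two $O_L(\sqrt\alpha)$ variables. Together with (A3), these estimates prove the second part of (A8).

*Step 4: the score at $\lambda=0$.* For a deterministic forecast $(v,e)=(\sigma q(1+x_1),\sigma\mu(1+x_2))$, the expected excess score against the loss $\sigma\varepsilon_0$ is
$$\sigma\varphi'(e)\{\Gamma_F(v/\sigma)-\mu\}+\{\varphi(e)+\varphi'(e)(\sigma\mu-e)-\varphi(\sigma\mu)\}.$$
Since $\Gamma_F'(q)=0$ and $\Gamma_F''=f/p$, this lies between $0$ and $C(1+\sigma^2)|x|^2$. It equals $\frac12\sum_aA_a(\sigma)x_a^2+o(|x|^2)$ as $x\to0$, locally uniformly in $\sigma$.

Apply this conditionally on $(\widetilde\theta(0),\sigma_0)$. By (A2), (A7) and (A8), the expected excess score is $\frac12\sum_a\mathbb E[A_a(\sigma_0)\Lambda_a^2]+o(\alpha)$. By (A3), continuity and uniform integrability, we may replace $\sigma_0$ by $\sigma_{-\ell}$, which is independent of $\Lambda_a$. Since
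$$2\sum_{j\ne0}w_jW_j=\pi_+^2-\pi_-^2-\sum_jw_j^2=\pi_+-\pi_-+O(\alpha),$$
we obtain
$$\begin{aligned}&\mathbb E[S(\widetilde\theta(0),Z_0)-S(\theta_0,Z_0)]\\&\quad=\frac12\sum_a\bar A_a\Big\{V_a\sum_jw_j^2+\alpha^2V_0\sum_{j\ne0}W_j^2+\alpha\gamma_a(\pi_+-\pi_-)\Big\}+o(\alpha).\end{aligned}\tag{A9}$$

*Step 5: the response of the forecast to the test shock.* Let $\nu_j$ be probability weights proportional to $w_jH'((\widetilde v-Z_j)/b)$. Implicit differentiation gives
$$\partial_\lambda\widetilde v=\sum_{j>0}\nu_jZ_j\,\partial_\lambda\rho_j,\qquad\partial_\lambda\widetilde e=\frac1p\sum_{j>0}w_j\Big\{1-H\Big(\frac{\widetilde v-Z_j}b\Big)\Big\}Z_j\,\partial_\lambda\rho_j.$$
Reweighting by a nonincreasing function of $|Z_j-\widetilde v|$ cannot increase its mean. Hence $\sum_j\nu_j|Z_j-\widetilde v|\le\sum_jw_j|Z_j-\widetilde v|$, and (A4) yields
$$|\partial_\lambda\widetilde\theta|\le\sigma_0\,O_L(\alpha).\tag{A10}$$

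By (A6) and (A7), $\sum_{j>0}\nu_j=\pi_++o_P(1)$. With $\Psi(x)=|x|H'(x)$, we also have
$$\sum_j\nu_j|Z_j-\widetilde v|=\frac{\sigma_0\sum_jw_j\Psi((\widetilde v-Z_j)/b)}{\widetilde G'(\widetilde v/\sigma_0)}=o_P(1).$$
Indeed, $\Psi$ is bounded and vanishes at infinity, the $w$-weight within $\sqrt b$ of $\widetilde v$ is $o_P(1)$, and the denominator tends to $f(q)$.

For the shortfall,
$$\Big\{1-H\Big(\frac{\widetilde v-Z_j}b\Big)\Big\}\frac{Z_j}{\sigma_0}-\varepsilon_j1_{\{\varepsilon_j>q\}}\to0$$
in $L^1$, uniformly in $|j|\le\ell$, by (A3), (A7) and the continuity of $F$. Also, $\sum_{j>0}w_j\varepsilon_j1_{\{\varepsilon_j>q\}}=\pi_+p\mu+o_P(1)$. Using (A4) again, we conclude that
$$\alpha^{-1}\partial_\lambda\widetilde\theta=\pi_+\chi_0\,\sigma_0(q,\mu)+o_P(1).\tag{A11}$$

*Step 6: conclusion.* The map $\lambda\mapsto S(\widetilde\theta(\lambda),Z_0)$ is absolutely continuous. Its derivative is given almost everywhere by the chain rule, with
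$$\partial_vS=\varphi'(e)\big(1-1_{\{y>v\}}/p\big),\qquad\partial_eS=\varphi''(e)\big\{v+(y-v)_+/p-e\big\}.$$
By (A8) and (A11), the chain-rule expression divided by $\alpha$ equals
$$-\pi_+\chi_0\sum_aA_a(\sigma_0)\psi_a(\varepsilon_0)+o_P(1).$$
By (A10), it is bounded by $(1+\sigma_0^2)O_L(1)$. We may therefore take expectations, using (A2), and integrate over $\lambda$:
$$\mathbb E[S(\widetilde\theta(1),Z_0)-S(\widetilde\theta(0),Z_0)]=-\alpha\pi_+\sum_a\bar A_a\gamma_a+o(\alpha).$$
Adding this to (A9), and using $(\pi_+-\pi_-)-2\pi_+=-1$, proves the lemma. □
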